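# EXTENDING MONOTONE AND PSEUDOMONOTONE LIPSCHITZ MAPPINGS BEYOND THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

Inertial extragradient algorithms evaluate a mapping outside the feasible set $C$, and their analysis often assumes that it is Lipschitz and pseudomonotone on the whole Hilbert space. We show that, in dimension at least three, this can always be arranged by extension only if $C$ is a point or the whole space. We then determine how much regularity survives for bounded $C$. Let $\omega_C(t)$ be the largest diameter of a cap of $C$ of depth $t$. If $C$ is uniformly convex, every monotone $L$-Lipschitz mapping on $C$ has a monotone extension with modulus of continuity $O(L\omega_C(t))$ as $t\to0$, and this order is optimal. If $\omega_C(t)=O(t^\gamma)$, every pseudomonotone Lipschitz mapping has a pseudomonotone extension with modulus $O(t^\gamma)$. In dimension at least three, this condition on $C$ is also necessary for a uniform bound of that order.

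**Keywords:** variational inequality, pseudomonotone mapping, monotone extension, Kirszbraun theorem, uniformly convex set.

**MSC2020:** 47H05, 47J20, 54C20, 52A07.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two, and $C\subset\mathcal H$ is nonempty, closed and convex. Given $A:C\to\mathcal H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1}$$

Only the values of $A$ on $C$ enter (1). However, the subgradient extragradient method [5] and its inertial versions evaluate $A$ at other points too.

Recently, Ceng, Yao and Yin [4] used such a method for a system of generalized equilibria, constrained by (1) and by a split fixed point problem. They place five mappings on the whole space containing $C$: a contraction, a strict pseudocontraction, two inverse-strongly monotone mappings, and a Lipschitz pseudomonotone mapping $A$. For the first four this costs nothing. Each of their defining inequalities is a Lipschitz condition on a linear combination of the mapping and the identity, so Kirszbraun's theorem extends them from $C$ with the same constants.

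For $A$ the matter is less clear. Condition (C3) of [4] imposes weak lower semicontinuity of $\|A\cdot\|$ only on $C$, but pseudomonotonicity everywhere. The proof of [4, Lemma 3.4] does apply pseudomonotonicity at points that may leave $C$. This suggests the following question.

*For which sets $C$ does every Lipschitz pseudomonotone mapping on $C$ have an extension of the same kind to $\mathcal H$? When it does not, how regular can an extension be?*

Set-valued maximal extensions exist in the monotone [11] and pseudomonotone [3] settings, but they need not be continuous. Ryu, Taylor, Bergeling and Giselsson [12] gave monotone Lipschitz data on three collinear points that have no Lipschitz monotone extension. As in their example, our obstruction comes from a normal component that is not affine along a chord.

For scalar functions, Azagra and Mudarra [1] characterized the jets that have smooth convex extensions. De Bernardi and Veselý [7] proved that uniformly continuous quasiconvex functions extend from uniformly convex sets, and that Lipschitz continuity may be lost. These two works use epigraphs and sublevel sets, which a general monotone or pseudomonotone mapping does not have. We know of no earlier sharp extension theorem for such mappings on convex sets.

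In this paper we prove three results.

- If $\dim\mathcal H\ge3$ and $C$ is neither a point nor $\mathcal H$, some monotone Lipschitz mapping on $C$ has no Lipschitz extension that is even quasimonotone (Theorem 3.1).
- On a bounded uniformly convex set, monotone Lipschitz mappings have monotone extensions whose modulus of continuity is controlled by the cap modulus $\omega_C$ (Theorem 3.2).
- On a bounded set with $\omega_C(t)=O(t^\gamma)$, pseudomonotone Lipschitz mappings have locally $\gamma$-Hölder pseudomonotone extensions (Theorem 3.3).

Theorem 3.1 also gives the matching lower bounds. In dimension at least three, the best exponent for a ball is exactly $1/2$, and for a box, a simplex or an orthant even continuity can be impossible.

## 2. Preliminaries

We write $P_C$ for the metric projection, $\nu(z)=z-P_Cz$ and $d(z)=\|\nu(z)\|$. Both $P_C$ and $\nu$ are nonexpansive. A mapping $S$ is called

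1. monotone if $\langle Sx-Sy,x-y\rangle\ge0$;
2. pseudomonotone if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;
3. quasimonotone if $\langle Sx,y-x\rangle>0$ implies $\langle Sy,y-x\rangle\ge0$,

for all $x,y$ in its domain. Each property implies the next. An *extension* is always single-valued and defined on $\mathcal H$. Put

$$\operatorname{osc}(S,t)=\sup\{\|Sz-Sz'\|:\|z-z'\|\le t\}.$$

Suppose that $C$ is bounded, with diameter $D>0$. For $\|n\|=1$ and $t>0$ define

$$C(n,t)=\{x\in C:\langle n,x\rangle\ge\sup\nolimits_C\langle n,\cdot\rangle-t\},\qquad \omega_C(t)=\sup_{\|n\|=1}\operatorname{diam}C(n,t).$$

The function $\omega_C$ is nondecreasing, and $\omega_C(t)=D$ for $t\ge D$. Separation gives the following fact.

**(S)** If the midpoint of $x,y\in C$ is within distance $t$ of a point outside $C$, then $x$ and $y$ lie in a common cap $C(n,2t)$.

Thus $\omega_C(t)\to0$ as $t\to0$ exactly when $C$ is uniformly convex in the usual sense, and in that case $\operatorname{int}C\ne\emptyset$.

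**Lemma 2.1** ([9, 14]). *A Lipschitz mapping from a subset of $\mathcal H$ into $\mathcal H$ has an extension with the same Lipschitz constant.*

**Lemma 2.2** ([2]).

*(i) If $\psi$ is convex and $\ell$-Lipschitz, then $\psi_\lambda(z)=\inf_y\{\psi(y)+\|y-z\|^2/(2\lambda)\}$ is convex and satisfies $\psi-\lambda\ell^2/2\le\psi_\lambda\le\psi$. Its gradient is $1/\lambda$-Lipschitz and bounded by $\ell$.*

*(ii) If the gradient $U$ of a convex function is $\ell$-Lipschitz, then $\ell\langle Uz-Uz',z-z'\rangle\ge\|Uz-Uz'\|^2$.*

*(iii) The conjugate of a continuous $\sigma$-strongly convex function has a $1/\sigma$-Lipschitz gradient.*

**Lemma 2.3** ([13]). *The points that have a nearest point in a given nonempty closed subset of $\mathcal H$ are dense in $\mathcal H$.*

The next lemma is a version for sets of a known property of moduli of convexity [8].

**Lemma 2.4.** *If $0<t\le D$ and $T\ge t$, then $\omega_C(T)\sqrt{t/T}\le7\omega_C(t)$. In particular, $\omega_C(t)\ge\sqrt{Dt}/7$.*

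*Proof.* We may assume $T\le D$. Let $x,y\in C(n,T)$, and let $\ell$ be the norm of the component of $x-y$ orthogonal to $n$. For $|\tau|\le1$ put

$$p(\tau)=\tfrac12(x+y)+\tfrac\tau2(x-y),\qquad u(\tau)=\max\{s:p(\tau)+sn\in C\}.$$

Then $u$ is concave, hence lower semicontinuous, and $0\le u\le T$. A minimizer $\tau_0$ of $u(\tau)+4T\tau^2$ satisfies $|\tau_0|\le1/2$.

Let $\sigma=\sqrt{t/(10T)}$. By concavity and minimality, the mean of $u(\tau_0\pm\sigma)$ lies in $[u(\tau_0)-4T\sigma^2,u(\tau_0)]$. So the midpoint of the two points $p(\tau_0\pm\sigma)+u(\tau_0\pm\sigma)n$ is within $5T\sigma^2=t/2$ of a point outside $C$. These two points are at least $\sigma\ell$ apart, and (S) gives

$$\omega_C(t)\ge\ell\sqrt{t/(10T)}.$$

Taking $T=D$ and $n\perp x-y$ yields $\omega_C(t)\ge\sqrt{Dt/10}$. In general $\|x-y\|\le\ell+T$, so $\|x-y\|\sqrt{t/T}\le2\sqrt{10}\,\omega_C(t)$. □

We shall also use the regularization of Lasry and Lions [10].

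**Lemma 2.5.** *If $m:\mathcal H\to[0,1]$ is $1$-Lipschitz, there is a function $p$ with a $12$-Lipschitz gradient such that $m^2/2\le p\le2m^2$ and $\|\nabla p\|\le7m$.*

*Proof.* Set

$$p_0(y)=\inf_u\{m(u)^2+\|u-y\|^2\},\qquad p(z)=\sup_y\{p_0(y)-2\|y-z\|^2\}.$$

The Lipschitz condition gives $m^2/2\le p_0\le m^2$ and $p_0\le p\le2m^2$. The function $2\|\cdot\|^2-p_0$ is $2$-strongly convex, and its conjugate at $4z$ equals $p(z)+2\|z\|^2$. Lemma 2.2(iii) gives the Lipschitz bound. Since $p\ge0$, it follows that $\|\nabla p\|^2\le24p$. □

## 3. Main results

We begin with the obstruction. For $x_\pm\in C$ write $\bar x=(x_++x_-)/2$. Suppose that a point $z$ satisfies

$$\langle Ax_\pm,z-x_\pm\rangle>0\quad\text{for both signs.} \tag{2}$$

Every quasimonotone extension $\tilde A$ of $A$ then satisfies $\langle\tilde Az,z-x_\pm\rangle\ge0$. Averaging gives $\langle\tilde Az,z-\bar x\rangle\ge0$, whence

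$$\|\tilde Az-A\bar x\|\,\|z-\bar x\|\ge\langle A\bar x,\bar x-z\rangle. \tag{3}$$

Let $n,e$ be orthonormal vectors and let $a\in\mathcal H$. Put $\xi(z)=\langle e,z-a\rangle$ and $\eta(z)=\langle n,a-z\rangle$, and assume that $\eta\ge0$ on $C$. On $C$ define

$$B=\max\{-\eta,\min\{\xi,\eta\}\}\,e+\max\{|\xi|-\eta,0\}\,n. \tag{4}$$

**Lemma 3.1.** *The mapping $B$ is monotone and $2$-Lipschitz. Let $x_\pm\in C$ satisfy $\xi(x_\pm)=\pm r$ and $\eta(x_\pm)\le t$, where $0<4t\le r$. Then:*

*(i) $B\bar x=0$, and $z_0=\bar x+(\eta(\bar x)+t)n$ satisfies $\|z_0-\bar x\|\le2t$ and $\langle Bx_\pm,z_0-x_\pm\rangle\ge rt/2$.*

*(ii) If $w$ is orthogonal to $n$, $e$ and $x_+-x_-$, and $\|w\|\ge r$, there is a point $z$ with $\|z-\bar x\|\le3t$ at which every quasimonotone extension $\tilde A$ of $B+w$ satisfies $\|\tilde Az-w\|\ge r/12$.*

*Proof.* The mapping $B$ is continuous, and it is affine on each of the regions $|\xi|\le\eta$, $\xi\ge\eta$ and $\xi\le-\eta$. For increments within one region, $\|\Delta B\|\le2\|\Delta z\|$, and $\langle\Delta B,\Delta z\rangle$ equals $(\Delta\xi)^2$, $(\Delta\eta)^2$ and $(\Delta\eta)^2$, respectively. This proves the first assertion.

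With $\eta_\pm=\eta(x_\pm)$ we have

$$\langle Bx_\pm,z_0-x_\pm\rangle=-\eta_\pm r+(r-\eta_\pm)(t+\eta_\pm)\ge t(r-2t)\ge rt/2,$$

which gives (i). For (ii), take $z=z_0-rt\,w/(4\|w\|^2)$. Then (2) holds for $A=B+w$, and the right side of (3) equals $rt/4$. □

**Theorem 3.1.** *Let $\dim\mathcal H\ge3$, and let $C$ be neither a point nor $\mathcal H$.*

*(i) Some monotone Lipschitz mapping $A:C\to\mathcal H$ has no Lipschitz quasimonotone extension.*

*(ii) If $\operatorname{int}C\ne\emptyset$, then $A$ and $a\in\partial C$ can be chosen so that every quasimonotone extension satisfies*
$$\limsup_{z\to a}\frac{\|\tilde Az-Aa\|}{\|z-a\|^{1/2}}>0.$$

*(iii) If a supporting hyperplane contains two points of $C$, then $A$ can be chosen to have no continuous quasimonotone extension.*

*(iv) If $C$ is bounded and $0<t\le D$, there is a monotone $1$-Lipschitz mapping on $C$, bounded by $D$, all of whose quasimonotone extensions satisfy $\operatorname{osc}(\tilde A,t)\ge\omega_C(t)/270$.*

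*Proof.* (ii) By Lemma 2.3, some $y\in\operatorname{int}C$ has a nearest point $a$ in $\mathcal H\setminus\operatorname{int}C$. Put $R=\|a-y\|$ and $n=(a-y)/R$. The closed ball of radius $R$ about $y$ lies in $C$, so a supporting hyperplane of $C$ at $a$ has normal $n$.

Complete $n$ to an orthonormal triple $n,e,w$, and let $A=B+w$. For small $r>0$ and $t=r^2/R$, the points $x_\pm=a\pm re-tn$ lie in the ball. Lemma 3.1 gives $z$ with $\|z-a\|\le4t$ and $\|\tilde Az-Aa\|\ge\sqrt{Rt}/12$. Now let $r\to0$.

(iii) Let $x_\pm$ be the two points and $n$ the outer unit normal. Put $a=\bar x$ and write $x_+-x_-=2re$. Choose $w\perp n,e$ with $\|w\|=r$. Lemma 3.1(ii) applies to the same mapping $B+w$ for all small $t$, so every quasimonotone extension is discontinuous at $\bar x$.

(iv) If $\omega_C(t)<20t$, take $Ax=x-x_0$ with $x_0\in C$. Otherwise choose $x_\pm$ in a cap $C(n,t)$ with $\|x_+-x_-\|\ge0.9\,\omega_C(t)$. Write the component of $x_+-x_-$ orthogonal to $n$ as $2re$. Then $r\ge0.4\,\omega_C(t)\ge8t$.

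Let $a$ be the projection of $\bar x$ onto the hyperplane $\langle n,\cdot\rangle=\sup_C\langle n,\cdot\rangle$. Choose $w\perp n,e$ with $\|w\|=D$, and put $A=(B+w)/3$. Lemma 3.1 gives

$$3\operatorname{osc}(\tilde A,t)\ge\operatorname{osc}(\tilde A,3t)\ge r/36\ge\omega_C(t)/90.$$

(i) By (ii) and (iii), we may assume that $\operatorname{int}C=\emptyset$ and that no supporting hyperplane contains two points of $C$. The affine hull of $C$ is then infinite-dimensional.

We construct monotone Lipschitz mappings $A_j$, each taking values in a finite-dimensional subspace $F_j\neq\{0\}$ and depending only on $P_{F_j}x$. Start with $A_0=0$ and any line $F_0$.

Given $A_j$, choose distinct $x_\pm\in C$ with $x_+-x_-\perp F_j$. After adding an arbitrarily small constant from $F_j$, we may assume that $w:=A_j\bar x=A_jx_\pm$ is nonzero. Since $\bar x\notin\operatorname{int}C$, for each $t>0$ there is a unit vector $n=n_t$ with

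$$\sup\nolimits_C\langle n,\cdot-\bar x\rangle\le t/2.$$

We have $n_t\rightharpoonup0$ as $t\to0$, because a nonzero weak cluster point would define a supporting hyperplane containing $x_\pm$.

Put $a=\bar x+tn/2$, and define $r$ and $e$ as in (iv). Then $r\to\|x_+-x_-\|/2$, and Lemma 3.1(i) applies for small $t$. Fix $\sigma>0$, and set $A_{j+1}=A_j+\sigma B$ and $F_{j+1}=F_j+\operatorname{span}\{n,e\}$. Let $z=z_0+\theta w$, where $\theta$ is determined by $\langle w,z-\bar x\rangle=-\sigma rt/4$.

We have $\theta=O(t)$ and $\langle Bx_\pm,w\rangle\to0$. Hence, for small $t$,

$$\langle A_{j+1}x_\pm,z-x_\pm\rangle\ge\frac{\sigma rt}4-o(t)>0,\qquad \langle A_{j+1}\bar x,\bar x-z\rangle=\frac{\sigma rt}4>j\|z-\bar x\|^2. \tag{5}$$

The bound $\|Bx\|\le2\|x-\bar x\|$ does not depend on $t$. We can therefore take $\sigma$ and the added constant so small at each step that $A_j$ converges to a monotone Lipschitz mapping $A$, and the strict inequalities (5) of all steps remain true for $A$. By (3), no quasimonotone extension of $A$ is $j$-Lipschitz, for any $j$. □

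**Remark 3.1.** The mappings in (ii) and (iii) are sequentially weakly continuous, so they satisfy the norm condition in (C3) of [4]. In the plane, Lemma 3.1(i) gives $\|\tilde Bz_0-B\bar x\|\ge r/4$ for every *monotone* extension $\tilde B$ of $B$. Hence (ii)–(iv) also hold in the plane for monotone extensions.

We turn to the constructions. By translation and scaling, it suffices to work under the following condition.

**(N)** $0\in C$, the diameter of $C$ is $1$, and $A$ is $1$-Lipschitz.

The next lemma provides a convex function that vanishes on $C$ and is strongly convex outside a thin collar.

**Lemma 3.2.** *Assume (N). Let $0<s\le1$ and $\varepsilon\ge\sqrt s$, and suppose that $\omega_C(T)\le\varepsilon\sqrt{T/s}$ for all $T\ge s$. Put $\lambda=s/\varepsilon$. There is a convex function $\Phi\ge0$, vanishing on $C$, whose gradient $U$ has the following properties:*

*(i) $U$ is $364/\lambda$-Lipschitz, and $\|Uz-2\lambda z\|\le35\varepsilon$ for all $z$;*

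*(ii) $\langle Uz-Uz',z-z'\rangle\ge\lambda\|z-z'\|^2$ whenever $d(z)\ge7s$.*

*Proof.* Note that $\lambda\le\min\{1,\varepsilon\}$. Consider all pairs $(x,n)$ in which $n$ is an outer unit normal to $C$ at $x$. For $y\in C$, the hypothesis gives $\|y-x\|^2\le\varepsilon^2(1+\langle n,x-y\rangle/s)$, that is,

$$\lambda\|y-x\|^2+\varepsilon\langle n,y-x\rangle\le\varepsilon s. \tag{6}$$

The function

$$\psi(z)=\sup_{(x,n)}\{\lambda\|z-x\|^2+\varepsilon\langle n,z-x\rangle\}-\lambda\|z\|^2$$

is a supremum of affine functions whose slopes have norm at most $3\varepsilon$. Put $\Theta=\lambda\|\cdot\|^2+\psi_\lambda-\varepsilon s$. By (6), $\Theta\le0$ on $C$. For $z\notin C$, the pair $(P_Cz,\nu(z)/d(z))$ and Lemma 2.2(i) give $\Theta(z)\ge\varepsilon(d(z)-6s)$.

Let $a(u)=\min\{1,\max\{u,0\}/(\varepsilon s)\}$ and $\Phi(z)=\int_0^{\Theta(z)}a(u)\,du$. Then $U=a(\Theta)\nabla\Theta$, and $\nabla\Theta$ is $3/\lambda$-Lipschitz. Where $d\ge7s$ we have $U=\nabla\Theta$. On the convex set $\{d\le7s\}$ we have $\|z\|\le8$ and $\|\nabla\Theta\|\le19\varepsilon$, so $a(\Theta)$ is $19/s$-Lipschitz there. These facts give (i).

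Strong convexity gives

$$\langle\nabla\Theta(z),z-z'\rangle\ge\Theta(z)-\Theta(z')+\lambda\|z-z'\|^2.$$

Multiply this by $a(\Theta(z))=1$. Multiply the same inequality with $z,z'$ interchanged by $a(\Theta(z'))$, and add. Since $a$ is nondecreasing, (ii) follows. □

**Theorem 3.2.** *Let $C$ be bounded and uniformly convex, with diameter $D>0$. Every monotone $L$-Lipschitz mapping $A:C\to\mathcal H$ has a monotone extension $\tilde A$ such that*

$$\operatorname{osc}(\tilde A,t)\le cL\,\omega_C(t),\qquad0<t\le D,$$

*where $c$ is an absolute constant.*

*Proof.* Assume (N). In this proof $c$ denotes absolute constants.

*Step 1. Scales.* Put $\omega(t)=\sup_{T\ge t}\omega_C(T)\sqrt{t/T}$. Then $\omega$ is nondecreasing and $\omega(t)/\sqrt t$ is nonincreasing, so $\omega$ is continuous. Also $\omega(1)=1$, and $\omega_C\le\omega\le7\omega_C$ on $(0,1]$ by Lemma 2.4.

Choose $s_0=1$, and for $k\ge1$ choose $s_k$ with $\omega(s_k)=2^{-k}$. Put $\varepsilon_k=2^{-k}$, $\lambda_k=s_k/\varepsilon_k$ and $\mu_k=\lambda_k/400$. Then $s_{k+1}\le s_k/4$, so $\mu_{k+1}\le\mu_k/2$.

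Lemma 3.2 applies to $(s_k,\varepsilon_k)$ and gives a mapping $U_k$ that vanishes on $C$. Combining Lemma 3.2(ii) with Lemma 2.2(ii), we obtain

$$\langle U_kz-U_kz',z-z'\rangle\ge\mu_k\big(\|U_kz-U_kz'\|^2+\|z-z'\|^2\big)\quad\text{if }d(z)\ge7s_k. \tag{7}$$

*Step 2. Successive extensions.* Call a mapping $S$ *$\mu$-admissible* if, on its domain,

$$\langle Sz-Sz',z-z'\rangle\ge\mu\big(\|Sz-Sz'\|^2-\|z-z'\|^2\big). \tag{8}$$

This says that $S-I/(2\mu)$ is Lipschitz with constant $\sqrt{1+1/(4\mu^2)}$. As in Minty's argument [11], Lemma 2.1 therefore gives a $\mu$-admissible extension. For $\mu\le1$ this extension is $2/\mu$-Lipschitz.

The mapping $A$ is $\mu$-admissible for every $\mu>0$. Let $A_0$ be a $\mu_0$-admissible extension of it. Suppose that $A_k$ is a $\mu_k$-admissible extension of $A$, and set

$$E_k=C\cup\{d\ge7s_k\}.$$

We claim that $A_k+U_k$ is $\mu_{k+1}$-admissible on $E_k$. For two points of $C$ this is clear. For any other pair, add (7) and (8) and use $\|u\|^2+\|v\|^2\ge\frac12\|u+v\|^2$. Let $A_{k+1}$ be a $\mu_{k+1}$-admissible extension of $(A_k+U_k)|_{E_k}$. It again extends $A$.

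*Step 3. The change at each step.* We show that

$$\|A_{k+1}z-A_kz-2\lambda_kz\|\le c\varepsilon_k,\quad\forall z\in\mathcal H. \tag{9}$$

On $E_k$ this is Lemma 3.2(i). Let $z\notin E_k$ and $\|e\|=1$, and let $z'=z+\tau e$ be the first point of this ray that lies in $E_k$.

For $y\in[z,z')$, a hyperplane separates the segment $[z,y]$ from $C$. Thus $P_Cz$ and $P_Cy$ lie in a common cap of depth $7s_k$. Consequently,

$$\tau\le\omega_C(7s_k)+14s_k\le17\varepsilon_k.$$

At every point $y$ with $d(y)\le7s_k$ we have $\|A_ky-AP_Cy\|\le14s_k/\mu_k\le c\varepsilon_k$ and $\|U_ky\|\le c\varepsilon_k$. Applying this to $z$ and $z'$ gives $\|A_{k+1}z'-A_kz\|\le c\varepsilon_k$. By (8),

$$\langle A_{k+1}z-A_kz,e\rangle\le\langle A_{k+1}z'-A_kz,e\rangle+\mu_{k+1}\tau\le c\varepsilon_k.$$

Since $e$ is arbitrary and $\|2\lambda_kz\|\le16\varepsilon_k$, we obtain (9).

*Step 4. The limit.* By (9), $A_k$ converges pointwise to an extension $\tilde A$ of $A$. It is monotone by (8), since $\mu_k\to0$. Moreover, $\tilde A-A_k-2\big(\sum_{j\ge k}\lambda_j\big)I$ is bounded by $c\varepsilon_k$. Hence, for $s_{k+1}<t\le s_k$,

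$$\operatorname{osc}(\tilde A,t)\le(2/\mu_k+4)t+c\varepsilon_k\le c\,\varepsilon_{k+1}\le c\,\omega(t)\le c\,\omega_C(t).\qquad\square$$

This argument relies on a quadratic inequality, and pseudomonotone mappings need a different one. From here to the end of the proof of Theorem 3.3, we assume (N) and

$$\omega_C(t)\le\kappa t^\gamma\quad(t>0),\qquad0<\gamma\le1/2.$$

Necessarily $\kappa\ge1$. The constants $c$ and $c_0$ now depend only on $\gamma$ and $\kappa$.

**Lemma 3.3.** *There is a convex $C^1$ function $\Gamma\ge d^{1+\gamma}$, vanishing on $C$, with the following properties:*

*(i) $\operatorname{osc}(\nabla\Gamma,t)\le ct^\gamma$ for $t\le1$. In particular, $\|\nabla\Gamma\|\le cd^\gamma$ and $\Gamma\le cd^{1+\gamma}$ where $d\le1$.*

*(ii) For all $z,z'$, with $h=\min\{1,\max\{d(z),d(z')\}\}$,*

$$\langle\nabla\Gamma(z)-\nabla\Gamma(z'),z-z'\rangle\ge c_0\|z-z'\|\big(h^{1-\gamma}\|z-z'\|+\|\nu(z)-\nu(z')\|\big),\qquad c_0>0.$$

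*Proof.* Apply Lemma 3.2 with $s_k=2^{-k}$ and $\varepsilon_k=\kappa s_k^\gamma$, so that $\lambda_k=s_k^{1-\gamma}/\kappa$. Put

$$\Gamma=d^{1+\gamma}+\sum_{k\ge0}\Phi_k.$$

By Lemma 3.2(i), the series and its gradient converge uniformly on bounded sets, and

$$\sum_k\operatorname{osc}(U_k,t)\le\sum_{s_k\ge t}\frac{364t}{\lambda_k}+\sum_{s_k<t}(70\varepsilon_k+2\lambda_kt)\le ct^\gamma.$$

The gradient of $d^{1+\gamma}$ is $J\circ\nu$, where $J(u)=(1+\gamma)\|u\|^{\gamma-1}u$ is $\gamma$-Hölder. This proves (i).

For (ii), we may assume $d(z)\ge d(z')$ and $d(z)>0$. The least $k$ with $7s_k\le d(z)$ satisfies $s_k\ge h/14$. By Lemma 3.2(ii), $U_k$ contributes at least $c^{-1}h^{1-\gamma}\|z-z'\|^2$ to the left side. All other terms contribute nonnegative amounts. If $d(z)\ge1$, this suffices because $\nu$ is nonexpansive.

Suppose that $d(z)<1$. The vectors $J\nu(z)$ and $J\nu(z')$ are normal to $C$ at $P_Cz$ and $P_Cz'$. Also $J'(u)\ge\gamma\|u\|^{\gamma-1}I$ for $u\neq0$. Hence

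$$\langle J\nu(z)-J\nu(z'),z-z'\rangle\ge\langle J\nu(z)-J\nu(z'),\nu(z)-\nu(z')\rangle\ge\gamma h^{\gamma-1}\|\nu(z)-\nu(z')\|^2.$$

The arithmetic–geometric mean inequality completes the proof. □

The next lemma is a quantitative form of the first-order condition for pseudomonotonicity; compare [6].

**Lemma 3.4.** *Let $A$ be pseudomonotone on $C$. If $x,x'\in C$ and $r=\|x'-x\|<\|Ax\|/2$, then*

$$\langle Ax'-Ax,x'-x\rangle\ge-\frac{4r}{\|Ax\|}\big(|\langle Ax,x'-x\rangle|+r^2\big).$$

*Proof.* By continuity we may assume that $x,x'\in\operatorname{int}C$ and $r>0$. Put $u=(x'-x)/r$ and $\psi(s)=\langle A(x+su),u\rangle$ for $0\le s\le r$.

At $y=x+su$, the vector $u'=u-\psi(s)Ay/\|Ay\|^2$ is orthogonal to $Ay$. It satisfies $\|u'\|\le1$ and $\|u-u'\|\le2|\psi(s)|/\|Ax\|$. For small $\sigma>0$, pseudomonotonicity gives $\langle A(y+\sigma u')-Ay,u'\rangle\ge0$. The Lipschitz condition then gives

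$$\langle A(y+\sigma u)-Ay,u\rangle\ge-2\sigma\|u-u'\|.$$

Thus $\psi'\ge-4|\psi|/\|Ax\|\ge-4(|\psi(0)|+r)/\|Ax\|$ almost everywhere. Integrate over $[0,r]$ and multiply by $r$. □

**Theorem 3.3.** *Let $C$ be bounded with diameter $D>0$, and suppose that $\omega_C(t)\le\kappa D(t/D)^\gamma$ for all $t>0$, where $0<\gamma\le1/2$. Let $A:C\to\mathcal H$ be pseudomonotone and $L$-Lipschitz, with $L$ chosen so that also $\|Ax\|\le LD$ on $C$. Then $A$ has a pseudomonotone extension $\tilde A$ such that*

$$\operatorname{osc}(\tilde A,t)\le c(\gamma,\kappa)\,LD\,(t/D)^\gamma,\qquad0<t\le D.$$

*Proof.* Assume (N), and put $\hat A=A\circ P_C$ and $m=\|\hat A\cdot\|\le1$. We fade out $\hat A$ across a collar whose thickness shrinks near the zeros of $A$.

*Step 1. Definition.* Take $p$ from Lemma 2.5. For $0<\delta\le1/2$ set

$$b=\frac{1+\gamma}{2\gamma}\ge\frac32,\qquad M=(\delta p)^b,\qquad V=\{\Gamma<M\}.$$

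The set $V$ is open, and $m>0$ and $d<1$ on it. Define $\rho=\Gamma/M$ on $V$ and $\rho=1$ elsewhere. With $K=5/c_0$, put

$$\chi=1-\rho^{1/b},\qquad N=\nabla\Gamma-\rho\nabla M,\qquad\tilde A=\chi\hat A+KN. \tag{10}$$

On $V$ we have $N=M\nabla\rho$. On $C\cap V$ we have $\chi=1$ and $N=0$. On $C\setminus V$, both $A$ and $N$ vanish. Thus $\tilde A$ extends $A$.

By Lemma 2.5, $\nabla M$ is Lipschitz, and

$$\|\nabla M\|\le cM/m,\qquad\operatorname{lip}(\nabla M)\le cM/m^2. \tag{11}$$

Here $\operatorname{lip}$ denotes the limit of the Lipschitz constants on shrinking balls about a point. Both right sides are read as $0$ where $m=0$.

Since $M^{1/b}\le2\delta m^2$, Lemma 3.3(i) gives, where $d\le1$,

$$\rho M\le Q:=\Gamma^{1-1/b}M^{1/b}\le c\delta m^2d^{1-\gamma},\qquad \rho M\le\Gamma^{1-1/(2b)}M^{1/(2b)}\le c\sqrt\delta\,md. \tag{12}$$

Where $d\ge1$ we have $M\le2\delta m^2$. The constants in (11) and (12) do not depend on $\delta$.

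*Step 2. Continuity.* In this step only, constants may depend on $\delta$. By Lemma 3.3(i), it suffices to estimate the increments of $\chi\hat A$ and $\rho\nabla M$ between points $z,z'$ at distance $t\le1$. Both mappings have norm at most $cm$. If $m(z)\le2t^\gamma$, their increments are therefore at most $ct^\gamma$.

Otherwise $m$ is comparable to $m(z)$ on $[z,z']$. On $V$ we have $d^\gamma\le M^{1/(2b)}\le cm$, so

$$\|\nabla\rho\|=\|N\|/M\le cm^{1-2b}=cm^{-1/\gamma}.$$

Since $\gamma\le1/b\le1$ and $0\le\rho\le1$, the increments of $\rho$ and $\chi$ are at most

$$|\rho(z)-\rho(z')|^\gamma\le ct^\gamma/m(z).$$

The mappings $\hat A$ and $\nabla M$ are Lipschitz and have norm at most $cm$. The required bound $ct^\gamma$ follows.

*Step 3. Pseudomonotonicity.* We show that the following holds if $\delta$ is small enough in terms of $\gamma$ and $\kappa$:

$$\|v\|=1,\ \langle\tilde Az,v\rangle\ge0\quad\Longrightarrow\quad\langle\tilde A(z+\tau v),v\rangle\ge0\ \text{ for all small }\tau>0. \tag{13}$$

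By continuity, (13) then propagates along the whole ray, which is pseudomonotonicity.

*Case 1: $z\in V$.* On $V$ put

$$\alpha=\langle\hat A,v\rangle,\qquad\beta=\langle N,v\rangle,\qquad g=\beta/\chi,\qquad\phi=\alpha+Kg=\langle\tilde A,v\rangle/\chi.$$

Fix any $y\in V$. Let $\Delta$ denote the increment from $y$ to $y'=y+\tau v$ as $\tau\downarrow0$. Functions without an argument are evaluated at $y$.

We have $P_Cy'-P_Cy=\tau v-\Delta\nu$, and this vector has norm at most $\tau$. Lemma 3.4 gives

$$\tau\Delta\alpha\ge-\frac{4\tau}m\big(\tau|\alpha|+m\|\Delta\nu\|+\tau^2\big)-\tau\|\Delta\nu\|.$$

Hence

$$\Delta\alpha\ge-4|\alpha|\tau/m-5\|\Delta\nu\|-o(\tau). \tag{14}$$

Next,

$$\Delta\beta=\Delta\langle\nabla\Gamma,v\rangle-\rho(y')\,\Delta\langle\nabla M,v\rangle-\langle\nabla M,v\rangle\,\Delta\rho,$$

and $\Delta\rho=\beta\tau/M+o(\tau)$. By Lemma 3.3(ii), (11) and (12), for small $\delta$,

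$$\Delta\beta\ge c_0\big(\tfrac12d^{1-\gamma}\tau+\|\Delta\nu\|\big)-c|\beta|\tau/m-o(\tau). \tag{15}$$

Write $\Delta g=\Delta\beta/\chi(y')+\beta\,\Delta(1/\chi)$. If $y\notin C$, differentiation of $\chi$ gives

$$\beta\,\Delta(1/\chi)=\frac{g^2\tau}{bQ}+o(\tau).$$

Since $0<\chi\le1$, (12) and (15) yield

$$\Delta g\ge c_0\|\Delta\nu\|+\Big(\frac{c_0}2d^{1-\gamma}+\frac{g^2}{c\delta m^2d^{1-\gamma}}-\frac{c|g|}m\Big)\tau-o(\tau).$$

The first two terms in parentheses add up to at least $\sqrt{2c_0/(c\delta)}\,|g|/m$. Therefore, for small $\delta$,

$$\Delta g\ge c_0\|\Delta\nu\|+4|g|\tau/m-o(\tau). \tag{16}$$

If $y\in C$, then $\beta=g=0$, and (16) follows directly from (15).

Add (14) to $K$ times (16), and use $|\alpha|\le|\phi|+K|g|$. We obtain

$$\Delta\phi\ge-4|\phi|\tau/m-o(\tau)\quad\text{at every point of }V.$$

Along the ray near $z$, the continuous function $\phi$ thus has lower right Dini derivative at least $-\Lambda|\phi|$, for some finite $\Lambda$. On any interval where $\phi\le0$, the function $e^{-\Lambda\tau}\phi(z+\tau v)$ is then nondecreasing. So $\phi$ cannot pass from $0$ to negative values, and (13) holds.

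*Case 2: $z\notin V\cup C$.* Put $E=\Gamma-M$ and $h=\min\{1,d(z)\}>0$. On the set $\{E\ge0\}$, which contains $z$, we have $\tilde A=K\nabla E$.

By (11), (12) and the bound for $d\ge1$, we have $\operatorname{lip}(\nabla M)\le c\delta h^{1-\gamma}$ at $z$. For small $\delta$, Lemma 3.3(ii) then shows that $E$ is convex near $z$. If $\langle\nabla E(z),v\rangle\ge0$, both $E$ and $\langle\nabla E,v\rangle$ remain nonnegative on an initial part of the ray. This gives (13).

*Case 3: $z\in C\setminus V$.* Here $Az=0$, so pseudomonotonicity on $C$ gives $\langle Ax,x-z\rangle\ge0$ for all $x\in C$.

Let $z'=z+\tau v$ with $\tau\le1$. Then $m(z')\le\tau$ and $d(z')\le\tau$. Taking $x=P_Cz'$, we get

$$\langle\hat Az',z'-z\rangle\ge\langle\hat Az',\nu(z')\rangle\ge-\tau d(z').$$

By Lemma 3.3(ii), (11) and the second part of (12),

$$\langle N(z'),z'-z\rangle\ge(c_0-c\sqrt\delta)\,\tau d(z').$$

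Since $Kc_0=5$ and $0\le\chi\le1$, we obtain $\langle\tilde Az',z'-z\rangle\ge0$ for small $\delta$. This proves (13) and the theorem. □

**Corollary 3.1.** *Let $\dim\mathcal H\ge3$.*

*(i) Every Lipschitz pseudomonotone mapping on $C$ has a Lipschitz pseudomonotone extension if and only if $C$ is a point or $\mathcal H$. The same holds for monotone mappings.*

*(ii) Let $C$ be bounded with diameter $D>0$, and let $0<\gamma\le1$. Consider the pseudomonotone $1$-Lipschitz mappings on $C$ that are bounded by $D$. They all have pseudomonotone extensions satisfying $\operatorname{osc}(\tilde A,t)\le Kt^\gamma$ on $(0,D]$, with one constant $K$, if and only if $\omega_C(t)=O(t^\gamma)$. This forces $\gamma\le1/2$.*

*(iii) Let $\mathcal H$ be finite-dimensional, and let $C$ be compact and not a point. Every monotone Lipschitz mapping on $C$ has a continuous monotone extension if and only if $\partial C$ contains no segment.*

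*Proof.* Part (i) follows from Theorem 3.1(i), since a mapping on a single point extends as a constant. Part (ii) follows from Theorems 3.1(iv) and 3.3 and Lemma 2.4.

For (iii), a boundary segment lies in a supporting hyperplane, so Theorem 3.1(iii) applies. If there is no such segment, compactness gives $\omega_C(t)\to0$, and Theorem 3.2 applies. □

## 4. Conclusion

In dimension at least three, assuming Lipschitz pseudomonotonicity on the whole space excludes some monotone Lipschitz problems on every feasible set other than a point or the whole space. This limits the scope of hypotheses such as (C3) in [4]; it does not show that the algorithm of [4] diverges on those problems.

The regularity that can be retained is governed by the cap modulus $\omega_C$. We determined its exact order for monotone mappings on all bounded uniformly convex sets, and the exact Hölder range for pseudomonotone mappings on bounded sets in dimension at least three. Two cases remain open: the best regularity of pseudomonotone extensions in the plane, and the existence of continuous pseudomonotone extensions from uniformly convex sets that satisfy no power bound $\omega_C(t)=O(t^\gamma)$.

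## REFERENCES

[1] *D. Azagra and C. Mudarra*, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. London Math. Soc., **114**(2017), 133–158.

[2] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] *O. Bueno and J. Cotrina*, The pseudomonotone polar for multivalued operators, arXiv:1611.02327.

[4] *L. C. Ceng, Z. Yao and T. C. Yin*, Inertial extragradient algorithms for solving generalized equilibria problems.

[5] *Y. Censor, A. Gibali and S. Reich*, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., **148**(2011), 318–335.

[6] *J.-P. Crouzeix and J. A. Ferland*, Criteria for differentiable generalized monotone maps, Math. Program., **75**(1996), 399–406.

[7] *C. A. De Bernardi and L. Veselý*, On extension of uniformly continuous quasiconvex functions, Proc. Amer. Math. Soc., **151**(2023), 1705–1716.

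[8] *T. Figiel*, On the moduli of convexity and smoothness, Studia Math., **56**(1976), 121–155.

[9] *M. D. Kirszbraun*, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., **22**(1934), 77–108.

[10] *J.-M. Lasry and P.-L. Lions*, A remark on regularization in Hilbert spaces, Israel J. Math., **55**(1986), 257–266.

[11] *G. J. Minty*, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., **29**(1962), 341–346.

[12] *E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson*, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim., **30**(2020), 2251–2271.

[13] *S. B. Stechkin*, Approximation properties of sets in normed linear spaces, Rev. Roumaine Math. Pures Appl., **8**(1963), 5–18.

[14] *F. A. Valentine*, A Lipschitz condition preserving extension for a vector function, Amer. J. Math., **67**(1945), 83–93.
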